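# Joins on Hashed Domains: Random Order versus Worst Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The box certificate of a join depends on how the attribute domains are ordered. We ask what becomes of it when the domains are hashed. Fix a query whose relations are stored in B-trees, or in indices that offer all gap boxes, and permute each domain by its own independent universal hash function. We show that on every instance the result is almost a worst ordering. With probability 0.99, its certificate is within a factor polylogarithmic in the domain size $U$ of the largest certificate over all orderings. We also describe this common value without reference to any order.

We then extend the comparison from certificates to inference. Suppose that, with constant probability, the hashed instance has a geometric resolution proof of size $S$ and depth $O(\log U)$, a depth bound that the proofs of Tetris satisfy. Then every ordering has a geometric resolution proof, not necessarily ordered, of size $S\cdot U^{o(1)}$. Both comparisons fail by polynomial factors if two attributes share a hash function, if the hash functions are universal only up to a factor of two, or if the index is a quad-tree.

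## 1 Introduction

Beyond worst-case analysis compares a join algorithm with the smallest certificate of its output [9, 12]. Abo Khamis, Ngo, Ré and Rudra [1] made this idea geometric. An index supplies *gap boxes*, which contain no tuple of its relation. A *box certificate* is a set of gap boxes covering all non-output tuples. Their algorithm Tetris combines such boxes by *geometric resolution*, and the number of resolutions governs its running time.

Boxes depend on an order on each domain, while the output does not. Alway, Blais and Salihoglu [3] therefore studied how to choose a good order. Some join algorithms instead discard the given order and index hash values [6, 10]. This suggests a question that, to our knowledge, has not been asked.

> What is the box certificate of a hashed instance? Can hashing ever make an instance substantially easier, either to certify or to solve by geometric resolution?

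**Example 1.1.** Consider the join of two disjoint unary relations of size $N$. Two gaps certify it if one relation precedes the other, and about $2N$ are needed if they alternate. A random order behaves like the second case. In any order, $O(N)$ gaps suffice: scan one relation and probe the other.

In higher dimensions, hashing can do much more than scanning and probing. Let $M_1,M_2,M_3$ be matchings of size $m$ on the attribute pairs $AB$, $BC$ and $AC$. Let $R(A,B,C)$ consist of all triples that extend a matched pair, so that $R$ may have about $3mU$ tuples. Hash each attribute into $16\sqrt m$ buckets. Most of the $O(m^{3/2})$ resulting cells are gap boxes. In the original order these cells are scattered sets, so a hashed certificate cannot be translated back one box at a time.

We show that it can nevertheless be translated back as a whole, on every instance and into every order. Table 1 summarizes the results.

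| Indices | Hash functions | Largest gain from hashing | Reference |
|---|---|---|---|
| B-trees or full | independent, universal | certificates: $\mathrm{polylog}\,U$ | Thm. 4.5 |
| B-trees or full | independent, universal | proofs of depth $O(\log U)$: $U^{o(1)}$ | Thm. 4.7 |
| full | universal, shared by two attributes | $\Omega(\sqrt U)$ | Prop. 5.1 |
| B-trees | universal up to a factor 2 | $\Omega(U)$ | Prop. 5.2 |
| quad-trees | independent, universal | $\Omega(U)$ | Prop. 5.3 |

*Table 1. Gains achievable with constant probability, for a fixed query. A full index offers every gap box. The first two rows are upper bounds. The second compares shallow proofs after hashing with unrestricted geometric resolution proofs before hashing. The last three rows apply to both certificates and proofs.*

Our first contribution determines the hashed certificate, under the assumptions of the first row. We define an order-free quantity $\kappa$, the cost of the cheapest collection of Bloom-like filters that rejects all non-output tuples. Every ordering has a certificate of size $\tilde O(\kappa)$, and a typical hashed ordering needs size $\tilde\Omega(\kappa)$. Thus a certificate much smaller than $\kappa$ is always due to a favourable order.

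Our second contribution concerns inference, which can cost polynomially more than the certificate [1]. Under the same assumptions we translate entire proofs into an arbitrary order. The loss is $U^{o(1)}$ for all proofs of depth $o(\log^2U/\log\log U)$.

Both results have the same two ingredients.

- *Removing the hash functions.* Consider the probability that a tuple is covered by hashed boxes of a given shape. Once some attributes are fixed, either the tuples where this probability is high or those where it is low are confined to a sparse set of partial tuples. We record these exceptions as the heavy atoms of a distribution.
- *Restoring an order.* In any order, few maximal boxes have small mass in all their projections. These *light* boxes avoid the exceptions. They can also be split and enlarged much as the cells of a hash grid can.

## 2 Related Work

**Certificates and domain orderings.** Certificates were introduced for set intersection by Demaine, López-Ortiz and Munro [9] and were extended to joins in [12, 1]. The closest work to ours is [3]. It shows that certificates can depend strongly on the ordering, and that finding an ordering with the smallest box cover is NP-hard. It also builds, in near-linear time, an index whose certificates match those of a full index up to polylogarithmic factors. That work concerns the best ordering, whereas we compare typical and worst orderings.

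**Order-oblivious optimality.** Afshani, Barbay and Chan [2] gave geometric algorithms that are instance optimal against both the worst and the average order of the input sequence. Our question is modelled on theirs. Here, however, permuting a domain changes the geometry itself.

**Techniques.** Lemma B.1 is a multi-source form of the leftover hash lemma [11]; see [15] for two sources. Similar conditions on heavy partial tuples control the load of HyperCube joins [5]. Lemma B.2 is Talagrand's duality between spread measures and fractional covers [14]. Passing to a maximal overloaded partial tuple, as in Lemma B.3, is standard in work on sunflowers [4]. Our splitting lemma is related to the balanced partitions of [13, 8] and to the load balancing of [1]. We prove each of these facts in the form we need.

## 3 Preliminaries

### 3.1 Joins, orderings and boxes

Fix a natural join query on a set $V$ of $n$ attributes. Each has domain $D=\{0,1\}^d$, where $d\ge2$. Put $U=2^d$ and $\Omega=D^V$. Constants, including those in exponents, depend only on the query and its list of indices. The notation $\tilde O,\tilde\Omega$ hides factors $d^{O(1)}$.

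Partial tuples are written $x,y,z$, and their attribute sets $X,Y,Z$. We write $[x]$ for the set of points of $\Omega$ that extend $x$. For $\gamma\in(0,1]^V$, put
$$\gamma^Y=\prod_{i\in Y}\gamma_i,\qquad \mathrm{cost}_\gamma(x)=1/\gamma^{V\setminus X}.$$
This is the number of cells when each attribute $i\notin X$ is divided into $1/\gamma_i$ buckets.

An *ordering* $\pi$ consists of a bijection $\pi_i:D\to D$ for each attribute. A *$\pi$-box of shape* $\ell\in\{0,\dots,d\}^V$ is the set of points $t$ obtained by prescribing the first $\ell_i$ bits of $\pi_i(t_i)$ for each $i$. The box is *unit* on $i$ if $\ell_i=d$, and a *wildcard* on $i$ if $\ell_i=0$. We write $b|_Y$ for the box $b$ with wildcards substituted outside $Y$.

These are the dyadic boxes of [1]. Allowing arbitrary intervals would change certificate sizes by a factor of at most $(2d)^n$.

### 3.2 Indices, certificates and proofs

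**Definition 3.1 (Index types).** An *index type* is a triple $I=(R,X_I,F_I)$, where $R$ is a relation of the query and $X_I\subseteq F_I\subseteq\mathrm{vars}(R)$. Let $R_I$ be the projection of $R$ onto $F_I$. A *gap box of type $I$* is unit on $X_I$, is a wildcard outside $F_I$, and contains no $t$ with $t_{F_I}\in R_I$.

A B-tree with key order $(A_1,\dots,A_k)$ supplies the $k$ types with $X_I=\{A_1,\dots,A_{j-1}\}$ and $F_I=X_I\cup\{A_j\}$. A *full index* is the type $(R,\emptyset,\mathrm{vars}(R))$. We fix any list $\mathcal I$ of types in which every relation has a type with $F_I=\mathrm{vars}(R)$.

Let $\mathrm{cert}(\pi)$ be the least number of gap $\pi$-boxes that cover all non-output points.

Two boxes can be *resolved* if their prefixes are $u0$ and $u1$ in one attribute and are comparable in every other. The resolvent has prefix $u$ in that attribute and the longer prefix in each of the others. A *proof* derives $\Omega$ from gap boxes and output points by such steps. Its *size* is the number of nodes of the derivation DAG. Its *depth* is the largest number of resolutions on a path.

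We use the basic step of Tetris [1] in the following form.

**Fact 3.2.** Split a box $c$ in half along one attribute. If the halves lie in boxes $w_0$ and $w_1$, then either one of these contains $c$, or they resolve to a box containing $c$.

Indeed, if neither contains $c$, they have the two prefixes of the halves in the split attribute. In every other attribute, both have prefixes of the prefix of $c$.

### 3.3 Hashed orderings

**Definition 3.3.** A random bijection $h:D\to D$ is *universal* if, for all $a\ne a'$ and all $j\le d$, the strings $h(a)$ and $h(a')$ agree in their first $j$ bits with probability at most $2^{-j}$. A *hashed ordering* is a random ordering $\sigma$ whose components are independent and universal.

This is the condition of Carter and Wegman [7], imposed on each prefix length. A uniformly random bijection is universal. So is multiplication by a random nonzero element of $\mathrm{GF}(2^d)$.

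### 3.4 Filters

**Definition 3.4.** A *filter* $(I,x,\beta,L)$ consists of:

- an index type $I$ and a partial tuple $x$ with $X_I\subseteq X\subseteq F_I$;
- numbers $\beta_i\in(0,1]$ for $i\in F_I\setminus X$;
- a set $L$ of nonempty partial tuples on subsets of $F_I\setminus X$, such that every tuple of $R_I$ extending $x$ also extends a member of $L$.

Its *cost* is $1/\beta^{F_I\setminus X}$. It *rejects* a point $t\in[x]$ if
$$\sum_{y\in L}\ \prod_{i\in Y:\ y_i\ne t_i}\beta_i\ \le\ \tfrac12. \tag{1}$$
Let $\kappa$ be the least total cost of a set of filters that together reject every non-output point.

The sum in (1) is the expected number of members of $L$ that collide with $t$ when attribute $i$ is hashed into $1/\beta_i$ buckets. No order appears in the definition.

For a B-tree, a filter is either a failed lookup, of cost 1, or a scan of the children of one node, at a cost of about twice their number. In that case $\kappa$ is, up to a constant, the cost of the best scan-and-probe certificate.

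In Example 1.1 with a full index, take $x$ empty, $L=M_1\cup M_2\cup M_3$, and every $\beta_i$ equal to $\beta=1/(16\sqrt m)$. For $t\notin R$, the sum is at most $3(m\beta^2+2\beta)<1/2$. Hence $\kappa=O(m^{3/2})$.

## 4 Upper Bounds

Sections 4.1 and 4.2 state our two tools, which are proved in the appendices. We apply them to certificates in Section 4.3 and to resolution in Section 4.4.

### 4.1 Light boxes

A *system of width $Q$* assigns to every partial tuple $x$ a nonempty set $\mathcal M(x)$ of at most $Q$ probability distributions on $\Omega$, subject to one closure rule:

> If $x'$ and $y$ are sub-tuples of $x$ on disjoint attribute sets, $\mu\in\mathcal M(x')$ and $\mu([y])>0$, then $\mu(\,\cdot\mid[y])\in\mathcal M(x)$.

Taking $y$ empty gives $\mathcal M(x')\subseteq\mathcal M(x)$. Any $q$ families of distributions $(\mu^1_x)_x,\dots,(\mu^q_x)_x$ *generate* a system of width at most $3^nq$: let $\mathcal M(x)$ consist of all $\mu^k_{x'}(\,\cdot\mid[y])$ with $x',y$ as above.

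**Definition 4.1.** A $\pi$-box $b$ is *$(x,\gamma)$-light* if $b\subseteq[x]$ and
$$\mu(b|_Y)\le\gamma^Y\qquad\text{for all }\mu\in\mathcal M(x)\text{ and }Y\subseteq V\setminus X.$$
A partial tuple $y$ with $Y\subseteq V\setminus X$ is *$(x,\gamma)$-heavy* if $\mu([y])>\gamma^Y$ for some $\mu\in\mathcal M(x)$.

A point of $[x]$, viewed as a unit box, is light exactly when it extends no heavy tuple. This does not depend on $\pi$. Every point of a light box is light, and lightness is preserved when $\gamma$ increases.

**Lemma 4.2 (Splitting).** Fix a system of width $Q$, an ordering $\pi$, a partial tuple $x$, and vectors $\gamma'\le\gamma$ in $(0,1]^V$. Every inclusion-maximal $(x,\gamma)$-light $\pi$-box can be split by repeated halving into pieces, each of which is $(z,\gamma')$-light for some $z$. The splitting trees of all these boxes together have at most
$$(Qd)^{O(1)}\,\mathrm{cost}_{\gamma'}(x)$$
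nodes. In particular, there are at most $(Qd)^{O(1)}\mathrm{cost}_\gamma(x)$ maximal $(x,\gamma)$-light boxes.

### 4.2 From hashed boxes to light boxes

**Lemma 4.3 (Transfer).** Let $\sigma$ be a hashed ordering, let $\ell$ be a shape, put $\alpha_i=2^{-\ell_i}$, and let $0<\theta\le1$. Let $\mathcal D(\sigma)$ be a set of at most $S$ $\sigma$-boxes of shape $\ell$, depending arbitrarily on $\sigma$. Put
$$p(t)=\Pr_\sigma\,[\,t\text{ lies in a box of }\mathcal D(\sigma)\,].$$
There is a family of distributions $(\mu_x)_x$ with the following property. Take any system of width $Q$ with $\mu_x\in\mathcal M(x)$ for all $x$, take any $0<\zeta\le2^{-2n-4}\theta^2$, and put $\gamma=\zeta\alpha$. Then there is a set $\mathcal U$ of partial tuples such that:

- **(a)** $\sum_{x\in\mathcal U}\mathrm{cost}_\gamma(x)\le S\,(Q/\zeta)^{O(1)}$.
- **(b)** Each $x\in\mathcal U$ is defined on every $i$ with $\ell_i=d$, and every $(x,\gamma)$-light point $t$ has $p(t)\ge\theta/2$.
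- **(c)** Let $\pi$ be any ordering. If a $\pi$-box is $(z,\gamma)$-light for some $z$ and contains a point with $p(t)\ge\theta$, then it is $(x,\gamma)$-light for some $x\in\mathcal U$.

### 4.3 Certificates

**Proposition 4.4.** Let $\sigma$ be a hashed ordering, and let $\mathcal G(\sigma)$ be a set of at most $S$ gap $\sigma$-boxes. Suppose every non-output point is covered by $\mathcal G(\sigma)$ with probability at least $\varepsilon>0$. Then both $\kappa$ and $\max_\pi\mathrm{cert}(\pi)$ are at most $S\,(d/\varepsilon)^{O(1)}$.

*Proof.* Label each box of $\mathcal G(\sigma)$ by its shape and by one type for which it is a gap box. There are at most $K=|\mathcal I|(d+1)^n$ labels. Put $\theta=\varepsilon/K$. For each non-output point, the boxes of some one label cover it with probability at least $\theta$.

Fix a label $(I,\ell)$ that occurs, and work in the space $D^{F_I}$. It suffices to cover, and to reject, the points with $p(t)\ge\theta$ for this label. Apply Lemma 4.3 with $\zeta=2^{-2n-4}\theta^2$ and the system generated by $(\mu_x)$, so that $Q\le3^n$.

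Every point $t$ is trivially $(t,\gamma)$-light. By (c), every point with $p(t)\ge\theta$ is therefore $(x,\gamma)$-light for some $x\in\mathcal U$. By (b), every $x\in\mathcal U$ is defined on $X_I$. Also by (b), no tuple of $R_I$ is $(x,\gamma)$-light, since $p$ vanishes on $R_I$.

*Boxes.* Given $\pi$, take all maximal $(x,\gamma)$-light $\pi$-boxes for $x\in\mathcal U$. They are gap boxes of type $I$, and they cover the required points. Lemma 4.2 and (a) bound their number by $S(d/\varepsilon)^{O(1)}$.

*Filters.* For $x\in\mathcal U$, let $L$ be the set of $(x,\gamma)$-heavy tuples. Every tuple of $R_I$ extending $x$ extends a member of $L$.

Let $t$ be $(x,\gamma)$-light. Suppose $y$ is heavy for $\mu$ and agrees with $t$ exactly on $Y'\subseteq Y$. Then $Y'\ne Y$, and $\gamma^{Y\setminus Y'}<\mu([y])/\gamma^{Y'}$. For fixed $\mu,Y,Y'$, the right-hand sides sum to at most $\mu([t_{Y'}])/\gamma^{Y'}\le1$. So the sum in (1) is at most $3^nQ$ when $\beta=\gamma$.

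Every product in that sum is nonempty, so the filter with $\beta=\gamma/(2\cdot3^nQ)$ rejects $t$. Its cost is $O(\mathrm{cost}_\gamma(x))$, and (a) completes the proof. ∎

**Theorem 4.5 (Hashed orderings are almost worst for certificates).** Fix a query and a list of index types as in Section 3.2. There is a constant $c$ such that, on every instance:

1. every ordering $\pi$ satisfies $\mathrm{cert}(\pi)\le d^c\kappa$;
2. for every hashed ordering $\sigma$ and every $0<\varepsilon<1$, we have $\mathrm{cert}(\sigma)\ge(\varepsilon/d)^c\kappa$ with probability at least $1-\varepsilon$.

*Proof.* For part 1, take filters of total cost $\kappa$ that reject all non-output points, and take any hashed ordering $\sigma$. For a filter $(I,x,\beta,L)$, define a shape by
$$\ell_i=\begin{cases}d&i\in X,\\ \min(d,\lceil\log_2(1/\beta_i)\rceil)&i\in F_I\setminus X,\\ 0&i\notin F_I.\end{cases}$$
Put into $\mathcal G(\sigma)$ all gap $\sigma$-boxes of type $I$ and shape $\ell$ inside $[x]$. Over all filters, this gives at most $2^n\kappa$ boxes.

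Suppose the filter rejects $t$. By independence and universality, the $\sigma$-box of shape $\ell$ around $t$ meets $[y]$ with probability at most the term for $y$ in (1). (Distinct values never collide when $\ell_i=d$.) So with probability at least $1/2$, this box meets no $[y]$ with $y\in L$ and is a gap box. Proposition 4.4 now applies with $\varepsilon=1/2$.

For part 2, let $S$ be least with $\Pr[\mathrm{cert}(\sigma)\le S]\ge\varepsilon$. Let $\mathcal G(\sigma)$ be a minimum certificate when it has size at most $S$, and empty otherwise. Proposition 4.4 gives $S\ge(\varepsilon/d)^c\kappa$, while $\Pr[\mathrm{cert}(\sigma)<S]<\varepsilon$. ∎

Suppose an oracle returns the gap boxes containing a given point in $\tilde O(1)$ time. It is proved in [1] that Tetris then evaluates queries of treewidth 1 in time $\tilde O(\mathrm{cert}(\pi)+|\mathrm{out}|)$. Its load-balanced variant evaluates every query with $n\ge2$ in time $\tilde O(\mathrm{cert}(\pi)^{n/2}+|\mathrm{out}|)$.

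**Corollary 4.6.** With this oracle and the indices of Section 3.2, Tetris evaluates a query of treewidth 1 in time $\tilde O(\kappa+|\mathrm{out}|)$ under every ordering. Under a hashed ordering, with probability 0.99, every algorithm that lists the output and reads a box certificate needs time $\tilde\Omega(\kappa+|\mathrm{out}|)$. For all queries with $n\ge2$, time $\tilde O(\kappa^{n/2}+|\mathrm{out}|)$ suffices under every ordering.

### 4.4 Geometric resolution

To translate a proof, we must translate its intermediate boxes so that they can still be derived from one another. We do this by placing the distributions for all stages of the proof in one system.

**Theorem 4.7 (Translating shallow proofs).** Fix a query and a list of index types as in Section 3.2. Suppose that, with probability at least $\varepsilon>0$, an instance has a proof of size at most $S$ and depth at most $\Delta$ under a hashed ordering, where $\Delta\ge1$. Then under every ordering it has a proof of size at most
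$$S\cdot2^{O(\sqrt{\Delta\log d})}\cdot(d/\varepsilon)^{O(1)}.$$

*Proof.* Treat the output points as the gap boxes of one more type, with $X_I=F_I=V$, whose relation is the set of non-output points. Put
$$K=(|\mathcal I|+1)(d+1)^n,\qquad s=\big\lceil\sqrt{\Delta\log_2d}\,\big\rceil,\qquad r=\lceil\Delta/s\rceil .$$

*Stages.* For each $\sigma$ that admits a proof as in the hypothesis, fix one. The *height* of a node is the length of a longest path from it to a leaf. For $0\le j\le r$, *stage $j$* consists of the nodes of height at most $js$. Label the boxes of stage 0 by type and shape, and those of later stages by shape. Each stage has at most $K$ labels. Write $\ell(a)$ for the shape of label $a$.

Let $\mathcal D_{j,a}(\sigma)$ be the set of boxes of stage $j$ with label $a$. It is empty if no proof was fixed for $\sigma$. Let $p_{j,a}(t)$ be the probability that it covers $t$.

A point of a resolvent lies in one of its premises. The shape of a premise exceeds that of the resolvent by at most 1 in each attribute. Following premises for $s$ steps, or until a leaf is reached, gives
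$$p_{j,a}(t)\ \le\sum_{a':\ \ell(a')\le\ell(a)+s}p_{j-1,a'}(t)\qquad(j\ge1). \tag{2}$$

*Light boxes.* Put $\theta_j=\varepsilon(2K)^{j-r}$. Apply Lemma 4.3 to each $\mathcal D_{j,a}$ with threshold $\theta_j$. Use the single system generated by all the resulting families, whose width is $Q\le3^n(r+1)K$, and the single value $\zeta=2^{-2n-4}\theta_0^2$. We obtain sets $\mathcal U_{j,a}$ and vectors $\gamma_a$ with entries $\zeta2^{-\ell(a)_i}$.

Fix an ordering $\pi$. Let $\mathcal K_j$ consist of all maximal $(x,\gamma_a)$-light $\pi$-boxes, where $a$ is a label of stage $j$ and $x\in\mathcal U_{j,a}$. By induction on $j$, we derive a box containing each member of $\mathcal K_j$.

*Stage 0.* Let $b\in\mathcal K_0$ come from a label of type $I$. By (b), all its points have positive covering probability, so none projects into $R_I$. Also by (b), $b$ is unit on $X_I$. Thus $b|_{F_I}$ is a gap box containing $b$.

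*Stage $j\ge1$.* Let $b\in\mathcal K_j$ come from $x\in\mathcal U_{j,a}$. Split it by Lemma 4.2 with $\gamma'=2^{-s}\gamma_a$. Consider a piece $c$ and a point $t\in c$.

By (b), $p_{j,a}(t)\ge\theta_j/2$. By (2), there is a label $a'$ with $p_{j-1,a'}(t)\ge\theta_{j-1}$ and $\ell(a')\le\ell(a)+s$. The latter inequality says that $\gamma'\le\gamma_{a'}$. So $c$ is $(z,\gamma_{a'})$-light for some $z$. By (c), it lies in a member of $\mathcal K_{j-1}$.

Every piece thus lies in a box already derived. Fact 3.2 derives a box containing $b$, using at most one resolution per node of the splitting tree.

*The whole space.* The box $\Omega$ belongs to stage $r$ of each fixed proof. So the label $a_0$ of shape zero has $p_{r,a_0}\ge\varepsilon=\theta_r$ everywhere. Moreover, $\Omega$ is the maximal light box for the empty tuple and the all-ones vector. Split it by Lemma 4.2 with $\gamma'=\gamma_{a_0}$. By (c), each piece lies in a member of $\mathcal K_r$, and we derive $\Omega$.

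*Size.* Multiplying $\gamma$ by $2^{-s}$ raises costs by a factor of at most $2^{sn}$. By Lemma 4.2 and (a), all the trees together have at most
$$(r+1)K\cdot2^{sn}\cdot S\cdot(Qd/\zeta)^{O(1)}=S\cdot2^{sn}\,d^{O(r)}\,\varepsilon^{-O(1)}$$
nodes. Since $r\le\sqrt{\Delta/\log_2d}+1$, the theorem follows. ∎

An ordered geometric resolution proof in the sense of [1] has depth at most $nd$. Indeed, along a path from the root, the resolved bit moves strictly forward in the splitting order. All resolutions made by Tetris are ordered [1].

**Corollary 4.8.** For the indices of Section 3.2, suppose that Tetris makes at most $S\ge1$ resolutions with probability at least $1/2$ under a hashed ordering. Its splitting attribute order may be chosen after seeing the hash functions. Then every ordering admits a geometric resolution proof of size $S\cdot2^{O(\sqrt{d\log d})}$.

This is a statement about the existence of a proof. The translated proof need not be ordered, so it does not bound the running time of Tetris under the other ordering.

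## 5 Lower Bounds: When Hashing Does Help

One might expect Section 4 to hold for any reasonable way of scrambling the domains. We show that three small changes to the hypotheses each break both theorems. Write $\bar a$ for $a$ with its last bit flipped. Every proof contains a certificate, so lower bounds on certificates also apply to proofs.

**Proposition 5.1 (A shared hash function).** There is an instance on attributes $A,B,C$, with full indices, whose certificate under the identity ordering has size at least $U^2/2$. If $\sigma_A=\sigma_B$ is a single universal bijection, then with probability at least $1/2$ the instance has a proof of size $O(U^{3/2})$ and depth at most $3d$.

*Proof.* Consider $E(A,B)\bowtie T(C)\bowtie R(A,B,C)$. Here $E$ is equality, $T$ is the set of strings ending in 0, and
$$R=\{(a,b,c):\ c\notin T\text{ or }b=\bar a\}.$$
The output is empty. A point $(a,a,c)$ with $c\in T$ can be covered only by a gap box of $R$. Flipping the last bit of any one coordinate gives a tuple of $R$. Under the identity ordering that box must therefore be a single point, which proves the lower bound.

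Under $\sigma$, call a dyadic interval *bad* if it contains some pair $\{a,\bar a\}$. The expected number of bad intervals of prefix length $j$ is at most $\min(2^j,U2^{-j})$. Hence, with probability at least $1/2$, there are $O(\sqrt U)$ bad intervals.

Split $C$ into single values. Each $c\notin T$ gives a gap box of $T$. For $c\in T$, start with $J=D$ and, while $J$ is bad, split $J\times J\times\{c\}$ into four parts. The two off-diagonal parts lie in gap boxes of $E$, and we recurse on the other two. When $J$ is not bad, $J\times J\times\{c\}$ is a gap box of $R$. Fact 3.2 turns this tree into the required proof. ∎

**Proposition 5.2 (Approximate universality).** Suppose the bound $2^{-j}$ in Definition 3.3 is relaxed to $2\cdot2^{-j}$. Then some intersection of two unary relations has certificate size $U$ under the identity ordering, and always has a proof of size 3 under a suitable hashed ordering.

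*Proof.* Let the two relations be the strings ending in 0 and the strings ending in 1. Under the identity ordering, all gaps are single points. Let $\sigma(a)$ be the last bit of $a$, followed by the image of the other bits under a uniformly random bijection of $\{0,1\}^{d-1}$. This meets the relaxed bound, and each half of the domain becomes a gap. ∎

**Proposition 5.3 (Quad-trees).** Suppose a binary relation offers only its empty dyadic squares. Then some instance has certificate size at least $U$ under the identity ordering, and has a proof of size 5 with probability at least $1/2$ under every hashed ordering.

*Proof.* Fix a value $a$, and take $T(A)=\{a\}$ and $R(A,B)=\{\bar a\}\times D$. Under the identity ordering, every larger square around $(a,b)$ contains $(\bar a,b)$. So each of these $U$ points needs its own box.

With probability at least $1/2$, the strings $\sigma_A(a)$ and $\sigma_A(\bar a)$ differ in their first bit. The half of the space containing $\bar a$ is then a gap box of $T$. The other half is the union of two empty squares of $R$. ∎

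## 6 Conclusion

For B-trees and full indices, independent universal hashing gives almost the largest certificate that any ordering can give. Up to polylogarithmic factors, that size is the order-free filter cost $\kappa$. Shallow geometric resolution proofs found after hashing can also be translated into every ordering, with subpolynomial loss.

We leave two questions open. Does Theorem 4.7 hold with a polylogarithmic loss and no restriction on depth? Does Theorem 4.5 hold for a shared hash function when all relations are binary? The second is the case of a graph with randomly relabelled vertices, which Proposition 5.1 does not settle because it uses a ternary relation.

## A Omitted details from Section 4.1

Fix a system of width $Q$ and an ordering $\pi$. The *$\gamma$-descendants* of $x$ form the smallest set that contains $x$ and is closed under $z\mapsto z\cup y$, where $y$ is $(z,\gamma)$-heavy.

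**Lemma A.1.** The sum of $\mathrm{cost}_\gamma(z)$ over all $\gamma$-descendants $z$ of $x$ is at most $(n+1)(2^nQ)^n\,\mathrm{cost}_\gamma(x)$.

*Proof.* For fixed $\mu$ and $Y$, the sets $[y]$ are disjoint. So the sum of $\gamma^Y$ over all $(z,\gamma)$-heavy tuples $y$ is at most $2^nQ$. Also, $\mathrm{cost}_\gamma(z\cup y)=\gamma^Y\mathrm{cost}_\gamma(z)$. Each generation therefore costs at most $2^nQ$ times the previous one. Heavy tuples are nonempty, so there are at most $n$ generations after $x$. ∎

**Lemma A.2.** Suppose $b$ is $(z,\gamma)$-light and $x_0$ is a sub-tuple of $z$. Then $b$ is $(x,\gamma)$-light for some $\gamma$-descendant $x$ of $x_0$.

*Proof.* Let $x$ be maximal among the descendants of $x_0$ that are sub-tuples of $z$. Take $\mu\in\mathcal M(x)$ and $Y\subseteq V\setminus X$, and let $y$ be the restriction of $z$ to $Y\cap Z$. By maximality, $y$ is not $(x,\gamma)$-heavy.

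If $\mu([y])=0$, then $\mu(b|_Y)=0$. Otherwise the closure rule puts $\mu(\,\cdot\mid[y])$ in $\mathcal M(z)$, and
$$\mu(b|_Y)=\mu([y])\cdot\mu\big(b|_{Y\setminus Z}\,\big|\,[y]\big)\le\gamma^{Y\cap Z}\,\gamma^{Y\setminus Z}=\gamma^Y.\qquad∎$$

*Proof of Lemma 4.2.* For each maximal $(x,\gamma)$-light box $b$, run the following procedure from the state $(c,z)=(b,x)$.

1. If $c$ is $(z,\gamma')$-light, stop.
2. Otherwise choose a $\mu\in\mathcal M(z)$ for which lightness fails, and an inclusion-minimal $Y\subseteq V\setminus Z$ with $\mu(c|_Y)>(\gamma')^Y$.
3. If $c$ is not unit on some $i\in Y$, halve it along $i$ and continue with both halves, keeping $z$.
4. Otherwise $c|_Y=[y]$ for a $(z,\gamma')$-heavy tuple $y$. Replace $z$ by $z\cup y$ and return to step 1.

Each step shrinks $c$ or extends $z$, so the procedure terminates, and its pieces are light. Throughout, $c\subseteq[z]$ and $z$ is a $\gamma'$-descendant of $x$.

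Associate each node of a tree with the value of $z$ when the node was created. By Lemma A.1, it suffices to fix $z$ and bound the number of its nodes by $(Qd)^{O(1)}\mathrm{cost}_{\gamma'}(z)$.

A node $c$ in the tree of $b$ is determined by the box $c$ and the shape of $b$. Fix that shape. We reveal the components of $c$ in at most $n$ steps. Let $W$ be the set of attributes revealed so far, starting with $W=Z$. While $W\neq V$, one of two cases applies.

*Case 1: some split on the path from $b$ to $c$ used an attribute outside $W$.* Take the last such split. Let $e$ be the box that was split, and let $\mu,Y,i$ be the choices made there. Since $i\in Y\setminus W$, the minimality of $Y$ gives
$$\mu(e|_Y)>(\gamma')^Y,\qquad\mu(e|_{Y\cap W})\le(\gamma')^{Y\cap W}.$$

*Case 2: there is no such split.* Then $c$ agrees with $b$ outside $W$. Take any $i\notin W$. If $b$ is a wildcard on $i$, we know this from its shape, and we add $i$ to $W$ at no cost.

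Otherwise, let $e$ be $b$ with the last bit of its $i$th prefix removed. Since $i\notin X$, we have $e\subseteq[x]$. By the maximality of $b$, lightness fails for $e$ at some $\mu\in\mathcal M(x)$ and some $Y$, which must contain $i$. Since $e|_{Y\cap W}=b|_{Y\cap W}$ and $b$ is light,
$$\mu(e|_Y)>\gamma^Y,\qquad\mu(e|_{Y\cap W})\le\gamma^{Y\cap W}.$$

In both cases $\mu\in\mathcal M(z)$ and $e\supseteq c$. Outside $W$, the box $c$ agrees with $e$ except for one further bit in attribute $i$. Record the case, $\mu$, $Y$, $i$, that bit, and the shape of $e$. There are $O(Q(d+1)^n)$ possible records.

The record and the components already revealed determine $e|_{Y\cap W}$. The candidates for $e|_Y$ are disjoint sub-boxes of it. By the displayed inequalities and $\gamma'\le\gamma$, there are at most $1/(\gamma')^{Y\setminus W}$ of them. Choosing one reveals $c$ on $Y\setminus W$, and we replace $W$ by $W\cup Y$.

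For a fixed sequence of records, the numbers of choices multiply to at most $1/(\gamma')^{V\setminus Z}=\mathrm{cost}_{\gamma'}(z)$. There are $(Qd)^{O(1)}$ such sequences, which proves the bound. The last assertion of the lemma follows by taking $\gamma'=\gamma$ and counting one node per tree. ∎

## B Omitted details from Section 4.2

Keep the notation of Lemma 4.3, and put $\delta=2^{-n-4}\theta^2$.

Call a distribution $\nu$ *$x$-spread* if it is supported on $[x]$ and $\nu([y])\le(\delta\alpha)^Y$ for every $y$ with $Y\subseteq V\setminus X$. Call a subset of $\Omega$ *$x$-large* if it supports an $x$-spread distribution. When $X=V$, this just means that the set contains $x$.

Exactly $\mathrm{cost}_\alpha(x)$ of the $\sigma$-boxes of shape $\ell$ meet $[x]$. Let $f_x(\sigma)$ be the fraction of them that belong to $\mathcal D(\sigma)$.

**Lemma B.1.** If $\nu$ is $x$-spread, then $\big|\mathbb E_{t\sim\nu}\,p(t)-\mathbb E_\sigma f_x\big|\le\theta/8$.

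*Proof.* Put $M=\mathrm{cost}_\alpha(x)$, and draw $t,t'$ independently from $\nu$. The probability that $Y$ is exactly the set of attributes outside $X$ on which they agree is at most $(\delta\alpha)^Y$. For such a pair, independence and universality show that they share a $\sigma$-box of shape $\ell$ with probability at most $\alpha^{V\setminus(X\cup Y)}$. Summing over $Y$ gives
$$\mathbb E_\sigma\sum_b\nu(b)^2\le\frac1M\sum_{Y\subseteq V\setminus X}\delta^{|Y|}\le\frac{1+2^n\delta}M,$$
where $b$ ranges over the $M$ boxes that meet $[x]$.

By Cauchy–Schwarz, the total variation distance of $(\nu(b))_b$ from the uniform distribution is at most $\frac12\big(M\sum_b\nu(b)^2-1\big)^{1/2}$. By Jensen's inequality, its expectation is at most $\frac12\sqrt{2^n\delta}=\theta/8$. Apply this to the event $b\in\mathcal D(\sigma)$. ∎

Put
$$T^+=\{t:p(t)\ge\theta\},\qquad T^-=\{t:p(t)<\theta/2\}.$$
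If $T^+$ is $x$-large, then $\mathbb Ef_x\ge7\theta/8$. If $T^-$ is $x$-large, then $\mathbb Ef_x<5\theta/8$. So *the two sets are never both $x$-large*.

**Lemma B.2.** If a set $A$ is not $x$-large, there is a distribution $\mu$ on $\Omega$ such that every $t\in A\cap[x]$ satisfies $\mu([t_Y])>(2^{-n}\delta\alpha)^Y$ for some nonempty $Y\subseteq V\setminus X$.

*Proof.* We may assume that $A\cap[x]$ is nonempty, and hence that $X\ne V$. Consider the zero-sum game in which the minimizer picks $t\in A\cap[x]$ and the maximizer picks a nonempty tuple $y$ with $Y\subseteq V\setminus X$. The payoff is $1/(\delta\alpha)^Y$ if $t\in[y]$, and 0 otherwise.

Since $A$ is not $x$-large, the value of the game exceeds 1. By the minimax theorem, some distribution $\rho$ on the tuples $y$ satisfies
$$\sum_{\emptyset\ne Y\subseteq V\setminus X}\rho(t_Y)/(\delta\alpha)^Y>1\qquad\text{for all }t\in A\cap[x].$$
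For each $t$, one of the terms exceeds $2^{-n}$. Let $\mu$ be the law of an arbitrary extension of $y\sim\rho$ to a point of $\Omega$. Then $\mu([t_Y])\ge\rho(t_Y)$, which gives the claim. ∎

Call $x$ a *root* if $T^+$ is $x$-large but is not $x'$-large for any proper sub-tuple $x'$ of $x$. Whenever $T^+$ is $x$-large, $x$ extends a root. A root is defined on every $i$ with $\ell_i=d$, because no distribution gives each of the $2^d$ values probability at most $\delta2^{-d}$.

**Lemma B.3.** The sum of $\mathrm{cost}_\alpha(x)$ over all roots is $O(S\theta^{-2n-2})$.

*Proof.* Fix $X$, and let $\mathcal X$ be the set of roots with attribute set $X$. For a tuple $x'$ on $X'\subseteq X$, let $N(x')$ be the number of members of $\mathcal X$ that extend it. We claim that
$$N(x')\le1/(\delta\alpha)^{X\setminus X'}. \tag{3}$$

Suppose not, and take a maximal tuple $x'$ violating (3). Then $X'\ne X$. By maximality, $N(x'\cup y)/N(x')\le(\delta\alpha)^Y$ for every $y$ with $Y\subseteq X\setminus X'$. Choose a uniformly random $x\in\mathcal X$ extending $x'$, and then a point from an $x$-spread distribution on $T^+$. The bounds for the two choices multiply, so the resulting distribution is $x'$-spread. This contradicts the minimality of the roots extending $x'$, and proves (3).

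For $x\in\mathcal X$, let $g_x(\sigma)$ be the number of members of $\mathcal X$ whose hashed prefix of length $\ell_i$ equals that of $x$ for every $i\in X$. Group them by the set $X'$ on which their values equal those of $x$. By (3),
$$\mathbb Eg_x\le\sum_{X'\subseteq X}\frac{\alpha^{X\setminus X'}}{(\delta\alpha)^{X\setminus X'}}\le G,\qquad\text{where }G=(1+1/\delta)^n.$$

Call $x$ *uncrowded* if $g_x\le2G/\theta$. By Markov's inequality, this fails with probability at most $\theta/2$. Since $\mathbb Ef_x\ge7\theta/8$ and $f_x\le1$,
$$\mathbb E\big[f_x\cdot\mathbf 1\{x\text{ is uncrowded}\}\big]\ge3\theta/8.$$

Each box of $\mathcal D(\sigma)$ meets $[x]$ for at most $2G/\theta$ uncrowded members of $\mathcal X$. Counting these incidences in expectation gives
$$\frac{3\theta}8\sum_{x\in\mathcal X}\mathrm{cost}_\alpha(x)\le\frac{2G}\theta\,S.$$
Now sum over the $2^n$ choices of $X$, and use $G=O(\theta^{-2n})$. ∎

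*Proof of Lemma 4.3.* For each $x$, let $A_x=T^-$ if $T^+$ is $x$-large, and let $A_x=T^+$ otherwise. In either case $A_x$ is not $x$-large. Let $\mu_x$ be the distribution that Lemma B.2 gives for $A_x$.

Take a system and a value $\zeta$ as in the statement. Since $\mu_x\in\mathcal M(x)$ and $\zeta\le2^{-n}\delta$, no point of $A_x$ is $(x,\gamma)$-light. Consequently:

> $(*)$ If some point of $T^+$ is $(x,\gamma)$-light, then $x$ extends a root and no point of $T^-$ is $(x,\gamma)$-light.

Let $\mathcal U$ consist of those $\gamma$-descendants $x$ of roots for which some point of $T^+$ is $(x,\gamma)$-light.

Part (a) follows from Lemmas A.1 and B.3, since $\mathrm{cost}_\gamma\le\zeta^{-n}\mathrm{cost}_\alpha$ and $\zeta\le\theta/16$.

Part (b) follows from $(*)$ and the fact that roots are defined wherever $\ell_i=d$.

For (c), let $b$ be $(z,\gamma)$-light and contain a point $t\in T^+$. By $(*)$, $z$ extends a root. By Lemma A.2, $b$ is $(x,\gamma)$-light for some descendant $x$ of that root. Then $t$ is $(x,\gamma)$-light as well, so $x\in\mathcal U$. ∎
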